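# Gauss-Seidel HALS Algorithm with Variable Update Order: Exact Growth Conditions and the Role of the Rank

Claude

*Autonomous unpublished manuscript*

**SUMMARY** The Gauss-Seidel Hierarchical Alternating Least Squares (GSHALS) algorithm of Kimura and Takahashi computes sparse and smooth nonnegative matrix factorizations whose entries are bounded below by a positive constant. They proved that all limit points are stationary when the update order is fixed, and left variable orders open. We allow the $l$-th round, in which every entry is updated at least once, to contain $O(\tau_l)$ updates, where $\tau_l$ is nondecreasing. We determine exactly which sequences $\tau_l$ guarantee finite termination, stationarity of all limit points, and convergence of the whole sequence, for all problem sizes, data and smoothing matrices. For $\tau_l=l^a$ the conditions are $a\le1$, $a\le1/2$ and $a=0$, respectively. They are necessary already for rank-four factorizations of matrices with two rows. For column-by-column updates and data with at least two columns, we also prove a dichotomy valid for every smoothing matrix. In rank one no growth condition is needed. In every higher rank, the condition for finite termination is necessary on a nonempty open set of data.

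***key words:*** *nonnegative matrix factorization, hierarchical alternating least squares algorithm, update order, global convergence, Łojasiewicz inequality*

## 1. Introduction

Nonnegative Matrix Factorization (NMF) [1] approximates a nonnegative $M\times N$ matrix $\mathbf X$ by $\mathbf W\mathbf H^{\mathrm T}$, where $\mathbf W=[\mathbf w_1,\dots,\mathbf w_K]$ and $\mathbf H=[\mathbf h_1,\dots,\mathbf h_K]$ are nonnegative. We call $K$ the rank. A standard method is the Hierarchical Alternating Least Squares (HALS) algorithm [2], which improves one column at a time. To make $\mathbf H$ sparse and smooth, Kimura and Takahashi [3] considered the problem

$$
\begin{array}{ll}
\text{minimize}& f(\mathbf W,\mathbf H)=\frac12\|\mathbf X-\mathbf W\mathbf H^{\mathrm T}\|_{\mathrm F}^2+\alpha_{\rm sp}\sum_{n,k}H_{nk}+\frac{\alpha_{\rm sm}}2\|\mathbf L\mathbf H\|_{\mathrm F}^2\\[2pt]
\text{subject to}& W_{mk}\ge\epsilon,\ H_{nk}\ge\epsilon\ \text{ for all }m,n,k,
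\end{array}\tag{1}
$$

where $\epsilon,\alpha_{\rm sp},\alpha_{\rm sm}>0$ and the smoothing matrix $\mathbf L$ is any real matrix with $N$ columns and at most $N$ rows. They proposed the Gauss-Seidel HALS (GSHALS) algorithm. For a fixed update order, they proved that it is globally convergent in the sense of Zangwill: limit points exist, and all of them are stationary. They posed the case of a non-fixed order as a future problem. Such orders arise when cheap updates are repeated before expensive ones, as in [4].

Stronger results follow from the general theory of block coordinate descent. Xu and Yin proved convergence of the whole sequence for cyclic minimization of strongly convex blocks [5]. They later did so for prox-linear steps, provided that every block is updated within a bounded window [6]. Hou et al. [7] analyzed whole-sequence convergence of Fast-HALS. Recently, Yang [8] removed the bounded window for randomized selection rules. He obtained almost sure convergence when each selection makes enough progress with probability bounded away from zero. He also characterized vanishing residuals by a condition on the trajectory itself.

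Deterministic orders with growing rounds were studied for convex problems by Tseng and Bertsekas [9] and Tseng [10]. Their *quasi-cyclic* condition requires the reciprocals of the round lengths to have a divergent sum. On the negative side, Powell [11] and Bolte and Pauwels [12] constructed functions on which coordinate minimization does not converge. These functions were designed for that purpose and do not show what can happen in NMF.

In this paper we determine how fast the rounds of GSHALS may grow if convergence is to hold for all problems (1). The conclusion of [3] survives when the $l$-th round has length $O(\sqrt l)$, and the exponent $1/2$ is best possible. The whole sequence converges when the growth is subpolynomial, and this is also best possible. Most of the work lies in necessity, because the counterexamples must be found among the problems (1) themselves. We also show that, for $K,N\ge2$, neither a choice of $\mathbf L$ nor a genericity assumption on $\mathbf X$ can replace the quasi-cyclic condition.

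## 2. GSHALS Algorithm with Variable Update Order

### 2.1 Update Rule

Let $\mathbf z$ be the vector of all entries of $\mathbf W$ and $\mathbf H$, and let $\mathcal F_\epsilon$ be the feasible region of (1). With $\mathbf E=\mathbf X-\mathbf W\mathbf H^{\mathrm T}$ and $\mathbf Q=\alpha_{\rm sm}\mathbf L^{\mathrm T}\mathbf L$, we have

$$
\nabla_{\mathbf W}f=-\mathbf E\mathbf H,\qquad
\nabla_{\mathbf H}f=-\mathbf E^{\mathrm T}\mathbf W+\alpha_{\rm sp}\mathbf 1_{N\times K}+\mathbf Q\mathbf H. \tag{2}
$$

The function $f$ is quadratic in each entry $z_i$, and $\partial_i^2f\ge\epsilon^2$ on $\mathcal F_\epsilon$. An *update* of $z_i$ is the exact constrained minimization

$$
z_i\leftarrow\max\{\epsilon,\ z_i-\partial_if(\mathbf z)/\partial_i^2f(\mathbf z)\}. \tag{3}
$$

A *column update* applies (3) to the entries of one $\mathbf w_k$ or $\mathbf h_k$ from top to bottom. This gives the GSHALS rules (10) and (16) of [3].

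Fix a sequence $\tau$ with $1\le\tau_1\le\tau_2\le\cdots$, and put

$$
S_l=\sum_{j=1}^l\frac1{\tau_j}.
$$

A sequence of updates, divided into consecutive *rounds*, is a *$\tau$-admissible order* if every round updates every entry and round $l$ contains $O(\tau_l)$ updates. A *column order* consists of column updates. Orders may depend on the iterates. The fixed orders of [3] are admissible for $\tau_l\equiv1$.

### 2.2 Main Results

Let $\mu(\mathbf z)$ be the Euclidean norm of the vector whose $i$-th entry is $\partial_if(\mathbf z)$ if $z_i>\epsilon$, and $\min\{\partial_if(\mathbf z),0\}$ if $z_i=\epsilon$. The function $\mu$ is lower semicontinuous on $\mathcal F_\epsilon$, and its zeros are the stationary points of (1). The stopping condition of [3] is

$$
\partial_if\ge-\delta_1\ \text{ for all }i,\qquad z_i-\epsilon\le\delta_2\ \text{ whenever }\partial_if>\delta_1. \tag{4}
$$

It holds whenever $\mu\le\delta_1$. Let $\mathbf z^{(l)}$ be the solution after $l$ rounds. We consider three properties.

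- **(P1)** $\{\mathbf z^{(l)}\}$ has a stationary limit point, and for all $\delta_1,\delta_2>0$ some $\mathbf z^{(l)}$ satisfies (4).
- **(P2)** $\{\mathbf z^{(l)}\}$ has a limit point, and all its limit points are stationary.
- **(P3)** $\{\mathbf z^{(l)}\}$ converges to a stationary point.

The main theorem of [3] is (P2) for fixed orders. We say that $\tau$ *guarantees* a property if the property holds for all $M,N,K,\mathbf X,\mathbf L$, all $\mathbf z^{(0)}\in\mathcal F_\epsilon$ and all $\tau$-admissible orders.

**Theorem 1:** Fix any $\epsilon,\alpha_{\rm sp},\alpha_{\rm sm}>0$.

(a) $\tau$ guarantees (P1) if and only if $S_l\to\infty$.

(b) $\tau$ guarantees (P2) if and only if $\tau_l=O(S_l^{1+\eta})$ for every $\eta>0$.

(c) $\tau$ guarantees (P3) if and only if $\tau_l=O(l^\eta)$ for every $\eta>0$. In this case the path through all intermediate solutions has finite length.

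The three equivalences remain true if only column orders and problems with $M=2$, $K=4$ are considered.

For $\tau_l=l^a$ with $a\ge0$, the conditions read $a\le1$, $a\le1/2$ and $a=0$. Condition (c) allows unbounded rounds, such as $\tau_l=\exp\sqrt{\log l}$.

The second theorem concerns fixed sizes and a fixed $\mathbf L$. It therefore covers the first and second difference matrices considered in [3].

**Theorem 2:** Fix any $M\ge1$, $N\ge2$, $K\ge1$, $\mathbf L$ and $\epsilon,\alpha_{\rm sp},\alpha_{\rm sm}>0$.

(a) Let $K=1$. For every $\mathbf X$ and initial solution, every column order that updates both columns infinitely often converges to a stationary point.

(b) Let $K\ge2$. There is a nonempty open set of positive matrices $\mathbf X$, each of which admits an initial solution and a number $\delta>0$ with the following property. For every $\tau$ with $\sum_l1/\tau_l<\infty$, some $\tau$-admissible column order has no stationary limit point and never satisfies (4) with $\delta_1,\delta_2\le\delta$.

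## 3. Convergence of GSHALS Algorithm

In this section we prove the "if" parts of Theorem 1, and Theorem 2(a). The first lemma uses the Cauchy–Schwarz argument of Tseng [10]. The second adapts the rate argument of Attouch and Bolte [13]. The positive constants $c$ and $C$ may depend on the run, but not on $l$.

Updates do not increase $f$. Hence every entry is at most $(\max X_{mn}+\sqrt{2f(\mathbf z^{(0)})})/\epsilon$, and all solutions lie in a compact box $\mathcal B\subset\mathcal F_\epsilon$ [3, Lemma 4]. Put $f^*=\lim f(\mathbf z^{(l)})$ and $F_l=f(\mathbf z^{(l)})-f^*$. Let $\ell_l$ be the sum of the lengths of all steps in round $l$.

**Lemma 1:** For a $\tau$-admissible order,

$$
\ell_l^2\le C\tau_l(F_{l-1}-F_l),\qquad \mu(\mathbf z^{(l)})\le C\ell_l. \tag{5}
$$

*Proof:* A step of length $x$ decreases $f$ by at least $\epsilon^2x^2/2$. The Cauchy–Schwarz inequality gives the first estimate. Immediately after the last update of $z_i$ in round $l$, the $i$-th entry of the vector defining $\mu$ is zero. During the rest of the round, $z_i$ is unchanged and $\partial_if$ changes by at most $C\ell_l$. This gives the second estimate. □

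We use the following case of the Łojasiewicz inequality [14, Theorem 3.1], applied to the sum of $f$ and the indicator function of $\mathcal F_\epsilon$. *For every stationary point $\bar{\mathbf z}$, there are $\theta\in(0,1)$ and $C$ such that $|f(\mathbf z)-f(\bar{\mathbf z})|^\theta\le C\mu(\mathbf z)$ for all $\mathbf z\in\mathcal F_\epsilon$ near $\bar{\mathbf z}$.* The same holds at nonstationary points by lower semicontinuity of $\mu$.

**Lemma 2:** If (5) holds, then $F_l=O(S_l^{-1-\eta})$ for some $\eta>0$.

*Proof:* We may assume that all $F_l$ are positive. Cover $\mathcal B\cap\{f=f^*\}$ by finitely many of the neighborhoods above, and increase the exponents to a common $\theta\in(1/2,1)$. For large $l$ we have $F_l^\theta\le C\mu(\mathbf z^{(l)})$, so (5) gives

$$
F_{l-1}-F_l\ge cF_l^{2\theta}/\tau_l .
$$

Put $\beta=2\theta-1\in(0,1)$. If $F_l\ge F_{l-1}/2$, then

$$
F_l^{-\beta}-F_{l-1}^{-\beta}\ge\beta F_{l-1}^{-2\theta}(F_{l-1}-F_l)\ge c/\tau_l .
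$$

Otherwise the left-hand side is at least $(2^\beta-1)F_0^{-\beta}\ge c/\tau_l$. Summation gives $F_l^{-\beta}\ge cS_l$, and we take $\eta=1/\beta-1$. □

*Proof of sufficiency in Theorem 1:* (a) By (5), $\sum_l\mu(\mathbf z^{(l)})^2/\tau_l<\infty$. If $S_l\to\infty$, then $\liminf\mu(\mathbf z^{(l)})=0$. Compactness and lower semicontinuity give (P1).

(b) The hypothesis forces $S_l\to\infty$. Indeed, if $S_l$ were bounded, then $\tau_l$ would be bounded, which makes $S_l$ unbounded. Take $\eta$ from Lemma 2. Since $S_l\le2S_{l-1}$ for $l\ge2$, and $\tau_l=O(S_l^{1+\eta/2})$, we have

$$
\ell_l^2\le C\tau_lF_{l-1}=O(S_l^{-\eta/2})\to0 .
$$

Thus $\mu(\mathbf z^{(l)})\to0$, which gives (P2).

(c) Take the same $\eta$. From (5) and $S_n\ge n/\tau_n$ we obtain

$$
\Big(\sum_{l=n+1}^{2n}\ell_l\Big)^2\le n\tau_{2n}\sum_{l=n+1}^{2n}\frac{\ell_l^2}{\tau_l}
\le Cn\tau_{2n}F_n=O(\tau_{2n}^{2+\eta}n^{-\eta})=O(n^{-\eta/2}).
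$$

Summing over $n,2n,4n,\dots$ gives $\sum_{l>n}\ell_l=O(n^{-\eta/4})$. The path therefore has finite length, and its limit is stationary by (5). □

*Proof of Theorem 2(a):* Discard any initial updates of $\mathbf h_1$. Let each round be a maximal run of updates of $\mathbf w_1$ followed by a maximal run of updates of $\mathbf h_1$. In the first run, only the first column update can move the solution.

In the second run, $f$ is $\epsilon^2$-strongly convex in $\mathbf h_1$. Let $\Gamma_j$ be the gap to its constrained minimum in $\mathbf h_1$ after $j$ column updates. Let $\mu_j$ be the corresponding value of $\mu$, computed from the entries of $\mathbf h_1$ only. Strong convexity and the proof of Lemma 1 give

$$
\Gamma_j\le\mu_j^2/(2\epsilon^2)\le C(\Gamma_{j-1}-\Gamma_j).
$$

Hence $\Gamma_j\le\varrho\Gamma_{j-1}$, with $\varrho<1$ independent of the round. The path length of the run is at most

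$$
C\sum_j\sqrt{\Gamma_{j-1}}\le C\sqrt{\Gamma_0}\le C\sqrt{\Gamma_0-\Gamma_1}.
$$

So (5) holds with $\tau_l\equiv1$, and the proof of (c) applies. □

## 4. Failure of GSHALS Algorithm for Long Rounds

Dividing $\mathbf W,\mathbf H$ by $\epsilon$, $\mathbf X$ and $\alpha_{\rm sm}$ by $\epsilon^2$, and $\alpha_{\rm sp}$ by $\epsilon^3$ commutes with (3). We therefore assume $\epsilon=1$ and write $\alpha=\alpha_{\rm sp}$.

Our examples share one mechanism. If two columns of one factor coincide, $f$ can be constant along a line in the other factor. If they differ by a small amount $s$ in one entry, repeated updates move along this line at a speed proportional to $s$. We wait until updating the larger entry would put it just below the smaller one, and then update it. This reverses the motion while hardly decreasing $f$.

### 4.1 Reduced System

Let $g(u,v,\boldsymbol\xi)$ be a polynomial of degree at most two in each of the scalars $u,v$ and in the vector $\boldsymbol\xi$. Its coefficients are polynomials in $\mathbf X$. Fix a *base point* $(y^*,y^*,\boldsymbol\xi^*)$ and base data $\mathbf X^*$, and put $\mathbf d=(1,-1,0,\dots,0)^{\mathrm T}$. We assume the following, where (R1) and the identities in (R2) hold for all $\mathbf X$.

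- **(R1)** An involutive coordinate permutation $\Pi$ exchanges the first two coordinates, fixes $\boldsymbol\xi^*$, and satisfies $g(v,u,\Pi\boldsymbol\xi)=g(u,v,\boldsymbol\xi)$.
- **(R2)** $\mathbf d^{\mathrm T}\nabla_{\boldsymbol\xi}g=-(u-v)\psi$ for a polynomial $\psi$ that is constant along $\mathbf d$ when $u=v$. Its value $\psi^*$ at the base point and base data is positive.
- **(R3)** At the base point and base data, $\nabla g=\mathbf 0$, and $\mathbf A=\nabla^2_{\boldsymbol\xi}g$ is positive semidefinite with kernel $\mathbb R\mathbf d$.
- **(R4)** The value $\gamma$ of $\partial_u^2g$ there satisfies $8(\psi^*)^2\le\gamma A_{11}$.

A *sweep* is a fixed finite list of unconstrained coordinate minimizations in $\boldsymbol\xi$. It contains every coordinate, and contains each of the first two exactly once.

For $(y,\mathbf X)$ near $(y^*,\mathbf X^*)$, the function $g(y,y,\cdot)$ is constant along $\mathbf d$ and has a unique minimizer $\hat{\boldsymbol\xi}(y)$ in $\mathbf d^\perp$. This minimizer is analytic in $(y,\mathbf X)$ and is fixed by $\Pi$. Define

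$$
\varphi(y)=g(y,y,\hat{\boldsymbol\xi}(y)),\qquad
\hat\psi(y)=\psi(y,y,\hat{\boldsymbol\xi}(y)),\qquad
\rho(y)=\frac{\varphi'(y)}{2\hat\psi(y)} .
$$

At $(y,y,\hat{\boldsymbol\xi}(y))$, symmetry gives $\partial_ug=\partial_vg=\varphi'(y)/2$. Differentiating (R2) in $u$ and in $v$, we find that at $(y,y,\hat{\boldsymbol\xi}(y)+r\mathbf d)$,

$$
\partial_ug=\hat\psi(y)(\rho(y)-r),\qquad \partial_ug+\partial_vg=\varphi'(y). \tag{6}
$$

A *stage* consists of some sweeps followed by one minimization in $u$. The next lemma describes one stage, and the lemma after it chains stages together.

**Lemma 3:** There are constants $B\ge1$ and $c,C>0$ such that the following holds for all sufficiently small $\lambda>0$ and all $\|\mathbf X-\mathbf X^*\|_{\mathrm F}\le\lambda$. Suppose that $s=u-v$ and $G=\varphi'(v)$ satisfy

$$
|v-y^*|\le2\lambda,\qquad 0<s\le4\lambda G,\qquad
\|\boldsymbol\xi-\hat{\boldsymbol\xi}(v)+\rho(v)\mathbf d\|\le Bs, \tag{7}
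$$

and let $s/4\le\sigma\le\lambda G$. Then a stage with $J$ sweeps, for some $1\le J\le CG/s$, leads to a point $(u',v,\boldsymbol\xi')$ with the following properties.

1. $s'=v-u'\in[\sigma,2\sigma]$ and $\|\boldsymbol\xi'-\hat{\boldsymbol\xi}(u')-\rho(u')\mathbf d\|\le Bs'$.
2. Every point visited is within $C\lambda$ of the base point and satisfies $\partial_ug+\partial_vg\ge G/2$.
3. At least $cG/s$ sweeps, not counting the first, have an increment $\delta\mathbf d+\mathbf b$ with $\delta\ge cs$ and $\|\mathbf b\|_1\le\delta/2$.

*Proof:* We choose $B$, then a small $\eta>0$, then an integer $R\ge1$, and finally $\lambda\le\eta$. The constants in $O(\cdot)$, and $c,C$, are independent of these four choices. By (R3), $G=O(\lambda)$ and $s=O(\lambda^2)$. We assume provisionally that the points visited so far are within $\eta$ of the base point. Step 4 justifies this.

*Step 1: motion transverse to $\mathbf d$.* A sweep is an affine map $\Phi_{u,v}$, analytic in $(u,v,\mathbf X)$. Let $\mathbf U_{u,v}$ be its linear part. The map $\Phi_{v,v}$ fixes every point of $\hat{\boldsymbol\xi}(v)+\mathbb R\mathbf d$, so $\mathbf U_{v,v}\mathbf d=\mathbf d$.

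Put $|\mathbf x|_A=(\mathbf x^{\mathrm T}\mathbf A\mathbf x)^{1/2}$. For the base data, $\mathbf U_{y^*,y^*}$ is the sweep for this quadratic form, and it strictly decreases the form unless $\mathbf A\mathbf x=\mathbf 0$. Compactness of the unit sphere of $\mathbf d^\perp$ and continuity give $\varrho<1$ such that $|\mathbf U_{v,v}\mathbf x|_A\le\varrho|\mathbf x|_A$ for all $\mathbf x$ and all $(v,\mathbf X)$ near $(y^*,\mathbf X^*)$.

Let $\boldsymbol\xi_j$ be the point after $j$ sweeps. Put $\boldsymbol\Delta_j=\boldsymbol\xi_{j+1}-\boldsymbol\xi_j$, $r_j=\mathbf d^{\mathrm T}\boldsymbol\xi_j/2$ and $\omega_j=|\boldsymbol\xi_j-\hat{\boldsymbol\xi}(v)|_A$. Since $\Phi_{u,v}-\Phi_{v,v}=O(s)$ on bounded sets, we have $\omega_{j+1}\le\varrho\omega_j+O(s)$. Hence

$$
\boldsymbol\xi_j=\hat{\boldsymbol\xi}(v)+r_j\mathbf d+O((1+B\varrho^j)s). \tag{8}
$$

It follows that $\nabla_{\boldsymbol\xi}g(u,v,\boldsymbol\xi_j)$ and all steps of the next sweep are $O((1+B\varrho^j)s)$. Moreover, $\boldsymbol\Delta_{j+1}=\mathbf U_{u,v}\boldsymbol\Delta_j$ gives $|\boldsymbol\Delta_{j+1}|_A\le\varrho|\boldsymbol\Delta_j|_A+O(Bs^2)$. Thus $|\boldsymbol\Delta_j|_A=O(B(\varrho^j+s)s)$. Choose $R$ with $B\varrho^R\le\eta$, and take $\lambda$ so small that $Bs\le\eta$. For $j\ge R$ we obtain

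$$
\boldsymbol\Delta_j=\delta_j\mathbf d+O(\eta s),\qquad \delta_j:=r_{j+1}-r_j=O(s). \tag{9}
$$

*Step 2: speed along $\mathbf d$.* Let $j\ge R$, and let $V_j$ be the decrease of $g$ from $\boldsymbol\xi_j$ to $\boldsymbol\xi_{j+1}$. Since $g$ is quadratic in $\boldsymbol\xi$, we have $V_j=-\boldsymbol\Delta_j^{\mathrm T}\nabla_{\boldsymbol\xi}g$, with the gradient taken at the midpoint. This gradient is $O(s)$. By (R2) and (9),

$$
V_j=\psi^*s\delta_j+O(\eta s^2).
$$

Each partial derivative in $\boldsymbol\xi$ vanishes at some time during the sweep, whereas $\|\nabla_{\boldsymbol\xi}g(u,v,\boldsymbol\xi_j)\|\ge cs$ by (R2). The sweep therefore has path length at least $cs$, and so $V_j\ge cs^2$. Counting only the steps in the first two coordinates, and using $A_{11}=A_{22}$, we also get $V_j\ge A_{11}\delta_j^2-O(\eta s^2)$. For small $\eta$, these estimates yield

$$
cs\le\delta_j\le(\psi^*/A_{11}+O(\eta))s. \tag{10}
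$$

*Step 3: choice of $J$.* Minimization in $u$ replaces $u$ by $u-D$, where $D=\partial_ug/\partial_u^2g$. At the base point and base data, $\mathbf d^{\mathrm T}\nabla_{\boldsymbol\xi}D=-\psi^*/\gamma$. Write $D_j=D(u,v,\boldsymbol\xi_j)$. For small $\eta$ and $j\ge R$, it follows from (9), (10) and (R4) that

$$
cs\le D_j-D_{j+1}=(\psi^*/\gamma)\delta_j+O(\eta s)\le s/4. \tag{11}
$$

We have $r_R=-\rho(v)+O(BRs)$. By (6) and (8), $\partial_ug=G+O(BRs)=G(1+O(BR\lambda))$ at $\boldsymbol\xi_R$. For small $\lambda$, therefore,

$$
\frac G{2\gamma}\le D_R\le\frac{2G}\gamma,\qquad s+2\sigma\le6\lambda G\le\frac G{4\gamma},\qquad R\le\frac Gs .
$$

Let $J$ be the first index $j\ge R$ with $D_j\le s+2\sigma$. By (11), $cG/s\le J-R\le CG/s$ and $D_J\ge s+2\sigma-s/4\ge s+\sigma$. Thus $s'=D_J-s\in[\sigma,2\sigma]$.

Since $s\le4s'$, equations (6) and (8) give $r_J=\rho(v)+O(s')$. Consequently,

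$$
\boldsymbol\xi_J-\hat{\boldsymbol\xi}(u')-\rho(u')\mathbf d=O(s').
$$

The constant here does not depend on $B,\eta,R,\lambda$, and we take $B\ge1$ to be at least this constant. This proves property 1. Property 3 follows from (9) and (10) for small $\eta$.

*Step 4: location of the points.* As long as the provisional assumption holds, (11) allows at most $R+CG/s$ sweeps before we stop. Their total path length is $O(BRs+G)=O(\lambda)$. The starting point is within $O(\lambda)$ of the base point, and one more sweep or the final step moves by $O(\lambda)$. If $\lambda$ is small compared with $\eta$, the provisional assumption thus holds throughout by induction.

Finally, every point visited is within $O(Bs+\sigma)=O(B\lambda G)$ of a point $(v,v,\hat{\boldsymbol\xi}(v)+r\mathbf d)$. Property 2 follows from (6). □

By property 1, the point $(v,u',\Pi\boldsymbol\xi')$ again satisfies the last inequality of (7). We can therefore alternate stages with their mirror images under (R1). At the start of stage $i$, put $v_i=\min\{u,v\}$, $s_i=|u-v|$ and $G_i=\varphi'(v_i)$.

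**Lemma 4:** Fix a sufficiently small $\lambda$. Let $\nu_1,\nu_2,\dots\ge1$ and $P_i=1+\sum_{j\le i}1/\nu_j$. In each case below there is an infinite alternating sequence of stages as in Lemma 3, in which stage $i$ has $O(\nu_i)$ sweeps.

(i) If $\|\mathbf X-\mathbf X^*\|_{\mathrm F}\le\lambda$, $\varphi'(y^*)>0$ and $\sum_i1/\nu_i\le1$, the sequence satisfies $G_i\ge\varphi'(y^*)/2$.

(ii) If $\mathbf X=\mathbf X^*$ and $\varphi(y^*+\zeta)=\varphi(y^*)+\zeta^{q+1}+O(\zeta^{q+2})$ for an integer $q\ge2$, the sequence satisfies $G_i\ge cP_i^{-q/(q-1)}$.

The initial point and the constants do not depend on $\{\nu_i\}$.

*Proof:* Take $v_1=y^*$ in case (i) and $v_1=y^*+\lambda$ in case (ii). Start from $s_1=\lambda G_1$ and $\boldsymbol\xi=\hat{\boldsymbol\xi}(v_1)-\rho(v_1)\mathbf d$. In stage $i$, use

$$
\sigma=\max\{s_i/4,\ \lambda G_i/\nu_{i+1}\}.
$$

Then $v_{i+1}=v_i-s_{i+1}$, $s_{i+1}\le2\lambda G_i$ and $|G_{i+1}-G_i|\le Cs_{i+1}$. For small $\lambda$, this gives $2/3\le G_{i+1}/G_i\le3/2$ and $s_{i+1}\le3\lambda G_{i+1}$. Thus (7) persists as long as $|v_i-y^*|\le2\lambda$. The ratios $\vartheta_i=s_i/G_i$ satisfy $\vartheta_1=\lambda$ and

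$$
\frac{2\lambda}{3\nu_{i+1}}\le\vartheta_{i+1}\le\frac34\vartheta_i+\frac{3\lambda}{\nu_{i+1}} .
$$

The lower bound shows that stage $i$ has $O(\nu_i)$ sweeps. The upper bound gives $\sum_{j\le i}\vartheta_j\le12\lambda P_i$.

In case (i), this sum is at most $24\lambda$. Since $|G_j/G_{j+1}-1|\le C\vartheta_{j+1}$, we have $G_1/2\le G_i\le2G_1$ for small $\lambda$. Hence $v_1-v_i\le48\lambda G_1\le\lambda$, and the construction continues forever.

In case (ii), put $\zeta_i=v_i-y^*$. For $0<\zeta_i\le\lambda$ we have $\zeta_i^q\le G_i\le2(q+1)\zeta_i^q$, so $s_{i+1}\le\zeta_i/2$. Thus $0<\zeta_{i+1}<\zeta_i$, and the construction continues forever. Moreover,

$$
\zeta_{i+1}^{1-q}-\zeta_i^{1-q}\le(q-1)s_{i+1}\zeta_{i+1}^{-q}\le2q^2\vartheta_{i+1}.
$$

Summation gives $\zeta_i^{1-q}\le CP_i$, which proves the bound on $G_i$. □

To apply these lemmas to (1), we divide the entries into *free* entries, which exceed $1$, and *pinned* entries, which equal $1$. Rule (3) leaves a pinned entry unchanged when its partial derivative is positive. On a free entry it is unconstrained minimization, provided that the result exceeds $1$. Such strict inequalities at the base point persist along all stages when $\lambda$ is small, by property 2 of Lemma 3.

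### 4.2 Failure of Finite Termination

*Proof of Theorem 2(b):* Since $\mathbf 1^{\mathrm T}\mathbf Q\mathbf 1\ge0$, some entry of $\mathbf Q\mathbf 1$ is nonnegative. We label its index $1$. This is harmless, because each column below has at most one free entry. The free entries are

$$
u=H_{11},\qquad v=H_{12},\qquad \boldsymbol\xi=(W_{11},W_{12})^{\mathrm T},
$$

and $g$ is the restriction of $f$ to them. Put $\Lambda=1+\max_n|(\mathbf Q\mathbf 1)_n|$ and $\bar\alpha=\alpha+M-1$. For a large $y^*\ge3$, let $\mathbf h=(y^*,1,\dots,1)^{\mathrm T}$ and prescribe the residual

$$
E_{11}=\frac{(N-1)\Lambda}{y^*},\qquad E_{1n}=-\Lambda\ \ (n\ge2),\qquad E_{mn}=-1\ \ (m\ge2).
$$

The base point is given by $u=v=y^*$ and

$$
W_{11}=W_{12}=w:=\frac{\bar\alpha+(\mathbf Q\mathbf 1)_1+Q_{11}(y^*-1)}{E_{11}} .
$$

Let $\mathbf X^*=\mathbf E+\mathbf W\mathbf H^{\mathrm T}$ at this point. As $y^*\to\infty$ we have $w\to\infty$, so $\mathbf X^*$ is positive for large $y^*$. By (2), the derivatives in the free entries vanish. Those in the pinned entries are as follows.

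| Entry | Partial derivative of $f$ |
|---|---|
| $W_{mk}$, $m\ge2$ | $\mathbf 1^{\mathrm T}\mathbf h_k$ |
| $W_{1k}$, $k\ge3$ | $(N-1)\Lambda(1-1/y^*)$ |
| $H_{1k}$, $k\ge3$ | $\bar\alpha+(\mathbf Q\mathbf 1)_1-E_{11}$ |
| $H_{nk}$, $n\ge2$, $k\ge3$ | $\Lambda+\bar\alpha+(\mathbf Q\mathbf 1)_n$ |
| $H_{nk}$, $n\ge2$, $k\le2$ | $\Lambda w+\bar\alpha+(\mathbf Q\mathbf 1)_n+Q_{n1}(y^*-1)$ |

All are positive for large $y^*$. For the last row, note that $w$ grows quadratically in $y^*$ if $Q_{11}>0$, while $Q_{n1}=0$ if $Q_{11}=0$.

Exchanging the first two columns of both factors gives (R1). Condition (R2) holds with $\psi=E_{11}$. All four entries of $\mathbf A$ equal $\|\mathbf h\|^2$, which gives (R3). Condition (R4) holds for large $y^*$, because $\gamma,A_{11}\ge1$ and $E_{11}\to0$. A sweep updates $\mathbf w_1$ and $\mathbf w_2$, and minimization in $u$ is the update of $\mathbf h_1$.

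For small $\lambda$, consider the open set of positive matrices

$$
\mathcal U=\{\mathbf X:\ \|\mathbf X-\mathbf X^*\|_{\mathrm F}<\lambda,\ \varphi'(y^*)>0\}.
$$

To see that it is nonempty, add $x(-1,y^*,0,\dots,0)$ to the first row of $\mathbf X^*$, with $x>0$ small. This vector is orthogonal to $\mathbf h$. Hence $\hat{\boldsymbol\xi}(y^*)$ is unchanged, and $\varphi'(y^*)=2xw>0$.

Now let $\mathbf X\in\mathcal U$ and $S_\infty=\sum_l1/\tau_l<\infty$. Apply Lemma 4(i) with $\nu_i=(1+2S_\infty)\tau_{\lceil i/2\rceil}$. Round $l$ consists of stages $2l-1$ and $2l$, followed by updates of all columns with $k\ge3$, which change nothing. This column order is $\tau$-admissible. Every solution visited satisfies

$$
u,v\ge2,\qquad \partial_uf+\partial_vf\ge\varphi'(y^*)/4 .
$$

Therefore no limit point is stationary, and (4) always fails if $\delta_1<\varphi'(y^*)/8$ and $\delta_2<1$. □

This also proves necessity in Theorem 1(a).

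### 4.3 Failure of Global Convergence

For parts (b) and (c), we need a problem in which $\varphi$ is very flat. We also need a further degree of freedom along which the solution can be transported.

Fix an integer $q\ge2$. Let $M=2$ and $K=4$, let $N\ge7$ be sufficiently large, and put $N_0=N-2q-1$. Define $\mathbf h,\mathbf e,\mathbf e'\in\mathbb R^N$ and weights $b_n$ by the following table. The numbers $e_{2j}$ will be chosen in Lemma 5.

| | $n=1$ | $n=2j,\,2j+1$ $(1\le j\le q)$ | $n>2q+1$ |
|---|---|---|---|
| $h_n$ | $2$ | $N$ | $1$ |
| $e_n$ | $(\alpha+1)/2$ | $e_{2j}=-e_{2j+1}\in[0,3N]$ | $-(\alpha+1)/N_0$ |
| $e'_n$ | $-1$ | $-1$ | $(2q+1)/N_0$ |
| $b_n$ | $0$ | $j/q$ | not used |

These vectors satisfy

$$
\mathbf e^{\mathrm T}\mathbf h=0,\qquad \mathbf e'^{\mathrm T}\mathbf 1=0,\qquad \mathbf e^{\mathrm T}\mathbf 1<0,\qquad \mathbf e'^{\mathrm T}\mathbf h<0. \tag{12}
$$

For $2\le n\le2q+1$, define $a_n$ by

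$$
\alpha+b_n(h_n-a_n)=2e_n-1. \tag{13}
$$

This equation also holds for $n=1$, with $a_1=0$. Choose an $(N-1)\times N$ matrix $\mathbf L$ such that

$$
\mathbf x^{\mathrm T}\mathbf Q\mathbf x=\sum_{n=2}^{2q+1}b_n(x_n-a_nx_N)^2+\Omega\sum_{n>2q+1}x_n^2,
$$

where $\Omega$ is large. The rows of $\mathbf X=\mathbf X^*$ are the transposes of $\mathbf e+4\mathbf h+2\cdot\mathbf 1$ and $\mathbf e'+2\mathbf h+20N\mathbf 1$. They are positive for large $N$. We consider solutions of the form

$$
\mathbf W=\begin{bmatrix}u&v&1&1\\1&1&W_{23}&W_{24}\end{bmatrix},\qquad
\mathbf H=[\mathbf h_1,\mathbf h_2,\mathbf 1,\mathbf 1],
$$

where $H_{n1},H_{n2}$ are free for $n\le2q+1$ and pinned otherwise. On these solutions, $f$ depends on $W_{23}$ and $W_{24}$ only through $t=W_{23}+W_{24}$. Let $\boldsymbol\xi$ consist of $H_{11},H_{12}$, the other free entries of $\mathbf H$, and $t$. Let $g$ be the resulting function. The base point is $u=v=y^*=2$, $\mathbf h_1=\mathbf h_2=\mathbf h$, $t=20N$. There the rows of $\mathbf E$ are $\mathbf e^{\mathrm T}$ and $\mathbf e'^{\mathrm T}$.

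Condition (R1) again follows by exchanging columns. Condition (R2) holds with $\psi=E_{11}$, because the first row of $\mathbf Q$ is zero. Equations (12) and (13) give $\nabla g=\mathbf 0$. On variations $(\mathbf x,\mathbf x',t')$ of $(\mathbf h_1,\mathbf h_2,t)$ that vanish in the pinned entries, the quadratic form of $\mathbf A$ is

$$
4\|\mathbf x+\mathbf x'\|^2+\|\mathbf x+\mathbf x'+t'\mathbf 1\|^2+\sum_{n=2}^{2q+1}b_n(x_n^2+x_n'^2).
$$

Its kernel is $\mathbb R\mathbf d$, so (R3) holds. Finally, $A_{11}=5$ and $\gamma=\|\mathbf h\|^2\ge N^2$, so (R4) holds for large $N$.

At the base point, the pinned entries of $\mathbf W$ have positive derivatives by (12). The same is true of all $H_{nk}$ with $n>2q+1$ when $\Omega$ is large, uniformly for $W_{23},W_{24}\in[1,21N]$. The choice of $\Omega$ changes $g$ only by a constant. For the remaining pinned entries, (2) and (13) give

$$
\frac{\partial f}{\partial H_{nk}}=e_n+W_{2k}-1-b_n(h_n-1)\qquad(n\le2q+1,\ k=3,4). \tag{14}
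$$

This is at least $5N$ if $W_{2k}\ge9N$. For $n=2q+1$, it is at most $W_{2k}-N$.

**Lemma 5:** For sufficiently large $N$, the numbers $e_{2j}\in[0,3N]$ can be chosen so that $\varphi(2+\zeta)=\varphi(2)+\zeta^{q+1}+O(\zeta^{q+2})$.

*Proof:* By symmetry, $\varphi$ can be computed with $\mathbf h_1=\mathbf h_2$. Put $u=v=y=2+\zeta$, $H_{n1}=H_{n2}=h_n+x_n$ and $t=20N+t'$. Write $\pi_n=2y^2+2+b_n$ and $\chi_n=2yh_n-e_n$. Sums over $n$ below run from $1$ to $2q+1$. Expanding $g$ with the help of (12) and (13), we obtain

$$
g-\varphi(2)=2\|\mathbf h\|^2\zeta^2+\frac N2t'^2+\sum_n\big[\pi_nx_n^2+2(\zeta\chi_n+t')x_n\big].
$$

Minimizing over the $x_n$ and then over $t'$ gives $\varphi(y)=\varphi(2)+\zeta^2\Theta(y)$, where

$$
\Theta=2\|\mathbf h\|^2-\sum_n\frac{\chi_n^2}{\pi_n}-\frac{(\sum_n\chi_n/\pi_n)^2}{N/2-\sum_n1/\pi_n}.
$$

Grouping the indices $2j$ and $2j+1$, we get $\Theta=\sum_{j=1}^q\kappa_j/\pi_{2j}+\Theta_0$, with

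$$
\kappa_j=4N^2(2+j/q)-2e_{2j}^2,
$$

$$
\Theta_0=2N_0+8-\frac{\chi_1^2}{\pi_1}-\frac{(\chi_1/\pi_1+4yN\sum_j1/\pi_{2j})^2}{N/2-\sum_n1/\pi_n}.
$$

The function $\Theta_0$ does not depend on the $e_{2j}$. Its Taylor coefficients of orders $0,\dots,q-1$ at $y=2$ are $O(N)$ as $N\to\infty$.

A nontrivial linear combination of the $q$ functions $1/\pi_{2j}$ has, over the common denominator, a numerator that is a nonzero polynomial in $y^2$ of degree at most $q-1$. It therefore cannot vanish to order $q$ at $y=2$. So the Taylor polynomials of degree $q-1$ of these functions form a basis, and this basis is independent of $N$. Consequently, there are $\kappa_j=O(N)$ for which $\Theta=\zeta^{q-1}+O(\zeta^q)$. For large $N$, the required values $e_{2j}^2=2N^2(2+j/q)-\kappa_j/2$ lie in $[3N^2,7N^2]$. □

Lemma 4(ii) now applies. We realize a sweep by the column updates

$$
\mathbf h_1\to\{\mathbf w_3,\mathbf w_4\}\to\mathbf h_2\to\{\mathbf w_3,\mathbf w_4\},
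$$

and minimization in $u$ by the update of $\mathbf w_1$. Any two consecutive stages update all columns except $\mathbf h_3$ and $\mathbf h_4$. We take $\lambda$ so small that $|t-20N|\le1/2$ throughout, and that (14) remains correct up to an error of $1$.

Within each pair of braces we may choose either order. The first update minimizes $g$ in $t$, changing $t$ by some $\Delta t$, and the second does nothing. Thus $p=W_{23}-W_{24}$ changes by $\pm\Delta t$, with a sign that we choose. The choice has no effect on $(u,v,\boldsymbol\xi)$.

In every sweep other than the first of a stage, $t$ is optimal at the start. Its first change is then $-\sum_n\Delta H_{n1}/N$. For the sweeps in property 3 of Lemma 3, this change has absolute value at least $cs/(2N)$. The same holds in mirrored stages. With $\beta=1/(q-1)$, we conclude that

$$
\sum_{\text{stage }i}|\Delta t|\ge cG_i\ge c_0P_i^{-1-\beta}, \tag{15}
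$$

where $c_0>0$ is independent of $i$ and of $\{\nu_i\}$.

We start with $p=0$ and always move $p$ toward a *target* $\bar p\in[8-20N,\,2]$. Since $|\Delta t|\le1$, the distance $|p-\bar p|$ decreases by $|\Delta t|$ while it exceeds $1$. Afterwards it stays at most $1$ until the target is changed. In particular, $W_{23},W_{24}\in[3,21N]$ throughout. Equation (14) has two consequences.

- If $|p|\le3$, then $W_{23},W_{24}\ge9N$, so updates of $\mathbf h_3$ and $\mathbf h_4$ change nothing.
- If $|p-(8-20N)|\le1$, then $W_{23}\le5$, so $\partial f/\partial H_{2q+1,3}\le-1$.

*Proof of necessity in Theorem 1(c):* Suppose that $\tau_l\ge l^\eta$ for some $\eta>0$ and infinitely many $l$. Choose $q$ with $\beta<\eta$, and put $\nu_i=\tau_{\lceil i/2\rceil}$. Round $l$ consists of stages $2l-1$ and $2l$, followed by $\mathbf h_3$ and $\mathbf h_4$. This column order is $\tau$-admissible.

For each $l$ with $\tau_l\ge l^\eta$, put $l'=\lceil l^{1+\eta}\rceil$. Monotonicity gives $S_{l'}\le l+(l'-l)/l^\eta\le2l$. Hence

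$$
\sum_{i\le2l'}P_i^{-1-\beta}\ge l^{1+\eta}(5l)^{-1-\beta},
$$

and the right-hand side is unbounded. By (15), the total variation of $t$ is infinite, so $p$ comes within distance $1$ of any target in finite time.

Use the targets $2$ and $-2$ alternately, switching at the first end of a round at which $|p-\bar p|\le1$. Then $|p|\le3$ throughout. Both $p\ge1$ and $p\le-1$ occur at the ends of infinitely many rounds, so $\{\mathbf z^{(l)}\}$ does not converge. □

*Proof of necessity in Theorem 1(b):* If $S_l$ is bounded, Theorem 2(b) applies. Suppose therefore that $S_l\to\infty$, and that $\tau_l\ge S_l^{1+\eta}$ for some $\eta>0$ and infinitely many $l$. Choose $q$ with $2\beta\le\eta$. Fix $C_0\ge2$ with $c_04^{-1-\beta}C_0\ge20N$. We use two kinds of rounds.

An *ordinary* round $l$ consists of two stages with $\nu_i=\tau_l$ and target $0$, followed by $\mathbf h_3$ and $\mathbf h_4$.

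An *excursion* occupies two rounds, $l$ and $l+1$. Let $P$ be the value of $P_i$ for the last stage before it, and put $\nu=\lceil C_0P^\beta\rceil$ and $I=\lceil\nu P\rceil$. All stages of the excursion have $\nu_i=\nu$.

- Round $l$ updates $\mathbf h_3$ and $\mathbf h_4$, and then performs $I$ stages with target $8-20N$.
- Round $l+1$ performs $I$ stages with target $0$, and then updates $\mathbf h_3$ and $\mathbf h_4$.

Since $I\ge2$, both rounds update every column. During the excursion, $P_i\le P+2I/\nu\le4P$. By (15), the variation of $t$ in each of the two rounds is at least

$$
Ic_0(4P)^{-1-\beta}\ge c_04^{-1-\beta}C_0\ge20N .
$$

Both targets are thus reached to within $1$. In particular, $\mathbf h_3$ and $\mathbf h_4$ are updated only when $|p|\le1$, and $\partial f/\partial H_{2q+1,3}\le-1$ at $\mathbf z^{(l)}$.

It remains to schedule the excursions. Suppose that finitely many have been placed, and continue with ordinary rounds. Before round $l$ we then have $P\le C'+2S_l$, where $C'$ depends only on the earlier excursions. Since $S_l\to\infty$, there is a later $l$ with both $P\le3S_l$ and $\tau_l\ge S_l^{1+\eta}$. We place the next excursion there. This defines $\{\nu_i\}$ in advance of the run. The number of updates in each round of this excursion is

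$$
O(I\nu)=O(P^{1+2\beta})=O(S_l^{1+\eta})=O(\tau_l),
$$

with a constant common to all excursions. As $\tau_{l+1}\ge\tau_l$, the resulting column order is $\tau$-admissible.

Infinitely many $\mathbf z^{(l)}$ satisfy $\partial f/\partial H_{2q+1,3}\le-1$. By compactness, so does a limit point, and that point is not stationary. □

This completes the proof of Theorem 1.

## 5. Conclusion

We have determined the nondecreasing bounds on round lengths under which GSHALS terminates, has only stationary limit points, or converges, for all problems (1). This extends the global convergence theorem of [3] from fixed orders to the largest class of orders that such bounds can describe. We have also shown that column orders need no growth condition in rank one. For $K,N\ge2$, the quasi-cyclic condition is necessary on an open set of data, whatever the smoothing matrix.

The examples in Sect. 4.3 use a specially designed $\mathbf L$ and a number $N$ that depends on $\tau$. The exact conditions for (P2) and (P3) at fixed sizes, or for the difference matrices alone, remain open.
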